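# Frequency Selection in Next-token Prediction: From One Sparsity Pattern to Many Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Behnia, Vakilian and Thrampoulidis (2024) showed that, as regularization vanishes, next-token prediction (NTP) with unconstrained features aligns its logits with a solution of a nuclear-norm max-margin problem. That problem records only which tokens follow which contexts, and they concluded that the limiting geometry is independent of token frequencies. We show that this conclusion can fail. The problem can have a continuum of solutions. Under a standard nondegeneracy condition, the regularization path selects a minimizer of an explicit energy built from the log-frequencies. The effect is large. Even when every context has at most two possible next tokens, changing one training token can make the limiting geometry nearly orthogonal to what it was, with the sparsity pattern unchanged. In a bilingual model with a fixed pattern, arbitrarily small frequency changes move the limiting cosine between every word and its translation from nearly $-1$ to nearly $1$.

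## 1 Introduction

A training corpus tells a language model which tokens follow each context, and how often. Zhao et al. (2024) assigned these two kinds of information different roles. In their account, the frequencies determine a bounded component of the logits. The sparsity pattern alone determines a diverging component, and hence all limiting angles between word and context embeddings. Later work on semantics in NTP starts from this description (Zhao & Thrampoulidis, 2025).

The theorem behind it says that the normalized logits approach *some* solution of a convex program, called NTP-SVM, that depends only on the pattern. But the objective of NTP-SVM is not strictly convex. We therefore ask:

> *Can two corpora with the same sparsity pattern have different limiting geometries, and if so, what decides between them?*

### 1.1 Methodology

We keep the setting of Zhao et al.: sparse soft labels, unconstrained embeddings of dimension at least the vocabulary size $V$, and a ridge penalty $\lambda\to0$. We expand the optimal value in powers of $R=\log(1/\lambda)$. The term of order $R$ gives NTP-SVM. The term of order one contains the frequencies, but is the same for all NTP-SVM solutions. The term of order $1/R$ distinguishes between them. Although this term vanishes, it decides the direction of logits of size $R$.

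### 1.2 Summary of findings

**(F1) Selection rule.** The normalized logits always converge. For nondegenerate patterns, the limit minimizes a convex *frequency energy* over the NTP-SVM solutions (Theorem 1).

**(F2) Two tokens suffice.** There are patterns with supports of size at most two whose solution set is a copy of the set of all $V/4\times V/4$ correlation matrices. Two corpora with such a pattern, differing in one token, can have limits with cosine $O(V^{-1/2})$ (Theorem 2). The support size cannot be lowered to one, and this cosine is never negative (Proposition 1).

**(F3) Word angles can nearly reverse.** For a pattern describing two languages, the frequencies can set the cosine between translations to any value in an interval arbitrarily close to $(-1,1)$ (Theorem 3).

**(F4) Every full-rank solution can be selected.** For nondegenerate patterns, it suffices to add contexts that have no effect on NTP-SVM (Theorem 4).

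## 2 Related work

Three lines of work bear on our results.

First, our formulation and the dual of NTP-SVM come from Zhao et al. (2024). They build on Thrampoulidis (2024), where context embeddings are fixed and the max-margin solution is Euclidean, hence unique. For one-hot labels, the nuclear-norm problem was solved under step imbalance by Thrampoulidis et al. (2022), and with general class weights by Abrahao (2026). We know of no earlier example in which NTP-SVM has several solutions or in which frequencies change the limit.

Second, for separable classification, ties between max-margin solutions are broken lexicographically by the remaining margins (Rosset et al., 2004; Nacson et al., 2019). In our setting those margins contribute terms exponentially small in $R$, and the frequency energy takes precedence. Our proof combines the entropic duality used for exponential penalties in linear programming (Cominetti & San Martín, 1994) with second-order perturbation of semidefinite programs. The quadratic term of our energy is the curvature term of that theory (Bonnans & Shapiro, 2000). Hoheisel & Paquette (2023) study non-uniqueness in nuclear-norm minimization in general.

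Finally, our bilingual example describes words by binary attributes, as do Jiang et al. (2024) and Korchinski et al. (2025). Doshi et al. (2026) relate cross-lingual alignment to mixed-language data in a different model.

## 3 Formulation

**Notations.** We write $M_j$ for column $j$ of a matrix $M$, and $M^\dagger$ for its pseudoinverse. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Let $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I_V-J/V$. A matrix is *centered* if $\mathbf 1^\top M=0$. We set $\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, and $[\cdot]_{12}$ denotes the upper right block.

### 3.1 NTP with unconstrained features

There are $m$ distinct contexts. Context $j$ has frequency $\pi_j>0$ and next-token distribution $p_j$, with support $\mathcal S_j\subseteq[V]$. The *pattern* $S\in\{0,1\}^{V\times m}$ has the indicators of the supports as columns. We assume it has at least one zero. With $N[z,j]=\pi_jp_{j,z}$, the loss is

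$$\mathrm{CE}(L)=-\sum_{z,j}N[z,j]\log\operatorname{softmax}(L_j)_z .$$

Its infimum is the entropy $\mathcal H(N)=-\sum_{z,j} N[z,j]\log(N[z,j]/\pi_j)$.

The unconstrained features model minimizes $\mathrm{CE}(WH)+\frac\lambda2(\|W\|^2+\|H\|^2)$ over $W\in\mathbb R^{V\times d}$ and $H\in\mathbb R^{d\times m}$. We assume $d\ge V$. By Lemma 1 of Zhao et al. (2024), the optimal logits $L_\lambda=WH$ minimize

$$F_\lambda(L)=\lambda^{-1}\big(\mathrm{CE}(L)-\mathcal H(N)\big)+\|L\|_* ,$$

and the joint Gram matrix of word and context embeddings is $K(L_\lambda)$, where

$$K(L)=\begin{pmatrix}G_W&L\\L^\top&G_H\end{pmatrix}\succeq0,\qquad G_W=(LL^\top)^{1/2},\quad G_H=(L^\top L)^{1/2}.$$

### 3.2 NTP-SVM and its certificates

Call $L$ *feasible* if each column is constant on its support and every *margin* $L[z,j]-L[v,j]$, with $z\in\mathcal S_j$ and $v\notin\mathcal S_j$, is at least one. NTP-SVM minimizes $\|L\|_*$ over feasible matrices. Let $\mathcal M$ be its solution set and $\mu$ its value.

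The dual maximizes $\langle A,S\rangle$ over centered matrices $A$ with $\|A\|_2\le1$ and $A\le0$ off the support. Since the primal constraints are polyhedral, the dual attains the value $\mu$. We call a maximizer a *certificate*.

Given a dual-feasible $A$, an entry is *active* if it is in-support or $A$ is negative there. We write $M\equiv M'$ if each column of $M-M'$ is constant on its active entries. Let $\Omega=I-\widehat A\succeq0$, and let $Q$ be the orthogonal projector onto $\ker\Omega$.

**Lemma 1.** *Let $L$ be feasible and $A$ dual-feasible. Both are optimal if and only if $L\equiv S$ and $L=GA$ for some $G\succeq0$ with $AA^\top G=G$. In that case $G_W=G=LA^\top$, $G_H=A^\top L$ and $\Omega K(L)=0$.*

In particular, $K(L)$ depends linearly on $L\in\mathcal M$.

## 4 Analysis of the regularization path

All proofs are in the appendix.

### 4.1 What the pattern determines

**Proposition 1.** *For every corpus:*

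1. *$L_\lambda$ is unique, and $L^\infty:=\lim_{\lambda\to0}L_\lambda/R$ exists and lies in $\mathcal M$.*
2. *All solutions in $\mathcal M$ give the same context norms. In each solution, contexts with equal supports have equal embeddings.*
3. *For $L,L'\in\mathcal M$, we have $\langle L,L'\rangle=\langle G_W,G_W'\rangle=\langle G_H,G_H'\rangle\ge0$.*
4. *If all supports are singletons and every token occurs, then $\mathcal M=\{\Pi S\}$.*

By part 2, the subspace collapse of Zhao et al. holds whichever solution is selected. By part 3, the cosine between two solutions is the same whether we compare logits, word Gram matrices or context Gram matrices. Part 4 is essentially known (Sec. 2).

### 4.2 The selection rule

Fix a certificate $A$. Let $B$ equal $\log N$ on the support, $\log|A|$ on the other active entries, and zero elsewhere. Let $\mathcal D$ be the space of centered $V\times m$ matrices $D$ that vanish on inactive entries and satisfy $Q\widehat DQ=0$.

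**Definition 1.** The *frequency energy* of $L\in\mathcal M$ is

$$\mathcal E(L)=\sup_{D\in\mathcal D}\Big\{\langle B,D\rangle-\tfrac12\kappa_L(D)\Big\},\qquad \kappa_L(D)=\big\langle K(L),\widehat D\,\Omega^\dagger\widehat D\big\rangle .$$

This is a supremum of affine functions of $L$, so it is convex. The frequencies enter only through $B$. The quadratic term often simplifies.

**Lemma 2.** *Suppose $D$ is centered, vanishes on inactive entries, and satisfies $DA^\top+AD^\top=0$. Then $D\in\mathcal D$ and $\kappa_L(D)=\operatorname{tr}(D^\top G_WD)$. If some solution has rank $V-1$, then the certificate is unique and every $D\in\mathcal D$ is of this form.*

**Definition 2.** A solution $L$ is *interior* if $K(L)$ has range $\ker\Omega$ and every inactive margin exceeds one. The pattern is *nondegenerate* if its certificate is unique and an interior solution exists.

These are the usual conditions of dual uniqueness and strict complementarity.

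**Theorem 1.** *If the pattern is nondegenerate, then $L^\infty$ minimizes $\mathcal E$ over $\mathcal M$, and*

$$\min_LF_\lambda(L)=(R+1)\mu+\langle A,B\rangle+\frac{\min_{\mathcal M}\mathcal E}{R}+o(1/R).$$

### 4.3 Supports of size two

Fix $q\ge4$. The vocabulary has $V=4q$ tokens. It consists of $q$ *triples* $(l_i,c_i,r_i)$, $i\in[q]$, and a *star* with center $c_0$ and leaves $o_1,\dots,o_{q-1}$. The pattern is:

| Support | Number of contexts with this support |
|---|---|
| $\{c_i,l_i\}$ and $\{c_i,r_i\}$, $i\in[q]$ | $4q$ each |
| $\{c_i\}$, $i\in[q]$ | $q$ each |
| $\{c_0,o_k\}$, $k\in[q-1]$ | $2$ each |

For a two-token context $j$, let $\eta_j$ be the log-odds of its token $c_i$ against its other token. Let $\bar\eta_j$ be the unweighted mean of these log-odds over the contexts with the same support. For $0\le i\le q$, let $\theta_i$ be the sum of $(\eta_j-\bar\eta_j)^2$ over the two-token contexts containing $c_i$. Put

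$$\Theta=\operatorname{diag}(\theta_1,\dots,\theta_q)+\frac{\theta_0}{(q-2)^2}J .$$

**Theorem 2.** *This pattern is nondegenerate, and the following hold.*

1. *There is an affine bijection $C\mapsto L(C)$ from the $q\times q$ correlation matrices onto $\mathcal M$. For $i\ne i'$, contexts with supports $\{c_i\}$ and $\{c_{i'}\}$ have cosine $\frac12C_{ii'}+O(1/q)$ in $L(C)$.*
2. *If $\Theta\succ0$, then $L^\infty=L(C)$, where $C$ is the unique positive definite correlation matrix minimizing $\operatorname{tr}(\Theta C^{-1})$.*
3. *For every $\varepsilon>0$, there are two finite training sets with this pattern that differ in the next token of one example and whose limits have cosine $O(V^{-1/2})$. In both, every two-token distribution is within $\varepsilon$ of uniform. The implied constant is absolute.*

Contexts with equal supports collapse to one direction, so it is natural to expect that their differing frequencies are forgotten. In this example, those differences are exactly what selects the limit.

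### 4.4 Two languages

The next pattern has solutions of low rank, and the frequencies act on individual word angles. Fix $k\ge3$ and $n\ge4k$. A word is a pair $(s,z)$ with language $s\in\{1,2\}$ and attributes $z\in\{\pm1\}^n$. We regard $(1,z)$ and $(2,z)$ as translations. There are two kinds of contexts.

- For each $s$ and each $y\in\{0,\pm1\}^n$ with $k$ nonzero entries, there is one *monolingual* context. It is uniform on $\{(s,z):\langle y,z\rangle=k\}$. These contexts are equally frequent.
- For each $i\in[n]$ there is one *open* context, meaning one with full support. Its frequency is arbitrary. Its probabilities are proportional to $e^{tz_i}$ at $(1,z)$ and to $e^{\rho tz_i}$ at $(2,z)$.

The pattern does not depend on $t$ or $\rho$.

**Theorem 3.** *For every $t\neq0$, every $|\rho|<1-2/k$ and every $z$, the word embeddings satisfy*

$$\lim_{\lambda\to0}\cos\big(w_{(1,z)},w_{(2,z)}\big)=\rho .$$

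As $t\to0$, all these corpora approach the same corpus, while their limiting geometries stay apart.

### 4.5 Which solutions are limits

**Theorem 4.** *Let $S$ be nondegenerate and let $L_*\in\mathcal M$ have rank $V-1$. After appending $V-1$ open contexts, the NTP-SVM solutions are exactly $[L,0]$ with $L\in\mathcal M$. For any choice of all the other frequencies, the next-token distributions of the new contexts can be chosen so that $L^\infty=[L_*,0]$.*

For the pattern of Theorem 2, every positive definite correlation matrix is obtained in this way.

## 5 Concluding remarks: Limitations and future work

The sparsity pattern determines a convex set of possible geometries, and the frequencies can choose within it. The convergence theorem of Zhao et al. remains valid. Its interpretation as a frequency-free description needs a further hypothesis, such as uniqueness of the NTP-SVM solution.

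Several questions remain open. First, we have no general selection rule for degenerate patterns; Theorem 3 is proved without assuming nondegeneracy, by a direct comparison. Second, our examples are constructed, and we have not measured the size of $\mathcal M$ for natural text. Third, the results are asymptotic. For fixed $\lambda$ the minimizer is continuous in the frequencies, so smaller perturbations need smaller $\lambda$ to take effect. Finally, we study the regularization path and make no claim about gradient descent.

## References

- B. Abrahao. Neural collapse is forbidden: Information floors in language models. arXiv:2607.09487, 2026.
- J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
- R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.*, 1994.
- D. Doshi, W. Zhou, C. E. Wegner, D. J. Korchinski, S. Acevedo and M. Wyart. A theory of platonic representations in language models. arXiv:2610.07168, 2026.
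- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- T. Hoheisel and E. Paquette. Uniqueness in nuclear norm minimization: Flatness of the nuclear norm sphere and simultaneous polarization. *J. Optim. Theory Appl.*, 2023.
- Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam and V. Veitch. On the origins of linear representations in large language models. *ICML*, 2024.
- D. J. Korchinski, D. Karkada, Y. Bahri and M. Wyart. On the emergence of linear analogies in word embeddings. arXiv:2505.18651, 2025.
- M. S. Nacson, S. Gunasekar, J. Lee, N. Srebro and D. Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. *ICML*, 2019.
- S. Rosset, J. Zhu and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *JMLR*, 2004.
- C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. arXiv:2402.18551, 2024.
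- C. Thrampoulidis, G. R. Kini, V. Vakilian and T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. arXiv:2208.05512, 2022.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.
- Y. Zhao, T. Behnia, V. Vakilian and C. Thrampoulidis. Implicit geometry of next-token prediction: From language sparsity patterns to model representations. *COLM*, 2024. arXiv:2408.15417.
- Y. Zhao and C. Thrampoulidis. On the geometry of semantics in next-token prediction. arXiv:2505.08348, 2025.

## A Proofs of the general results

For any matrix $A$, put

$$\operatorname{gap}_A(L)=\|L\|_*-\langle A,L\rangle=\tfrac12\langle I-\widehat A,K(L)\rangle .$$

If $K'\succeq0$ and $[K']_{12}=L$, then $\|L\|_*\le\frac12\operatorname{tr}K'$. Hence

$$\operatorname{gap}_A(L)\le\tfrac12\langle I-\widehat A,K'\rangle. \tag{1}$$

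Also, $\|\Pi L\|_*<\|L\|_*$ unless $L$ is centered. Thus $L_\lambda$ and all members of $\mathcal M$ are centered.

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Since $A$ is centered, $\langle A,L\rangle$ is the sum over off-support entries of $|A|$ times the margin. Therefore

$$\|L\|_*\ge\langle A,L\rangle\ge\langle A,S\rangle .$$

Both matrices are optimal exactly when both inequalities are equalities. The second is an equality exactly when $L\equiv S$.

The first is an equality exactly when $\Omega K(L)=0$. The blocks of this equation give $L=G_WA$, $G_W=LA^\top$ and $G_H=A^\top L$, and hence $AA^\top G_W=G_W$. Conversely, if $L=GA$ as in the statement, then $LL^\top=G^2$ and $\langle A,L\rangle=\operatorname{tr}G=\|L\|_*$. ∎

*Lemma 2.* The kernel of $\Omega$ consists of the vectors $\tilde u=(u,A^\top u)$ with $AA^\top u=u$. If $DA^\top=-AD^\top$, then $\widehat D\tilde u=\Omega\,(0,D^\top u)$. Hence $Q\widehat DQ=0$ and

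$$\tilde u^\top\widehat D\Omega^\dagger\widehat D\tilde u=\|D^\top u\|^2 .$$

Write $G_W=\sum uu^\top$. Then $K(L)=\sum\tilde u\tilde u^\top$, and the formula for $\kappa_L$ follows.

If a solution $L$ has rank $V-1$, Lemma 1 forces $A=G_W^\dagger L$ and $AA^\top=\Pi$. The condition $Q\widehat DQ=0$ then says that the form $DA^\top+AD^\top$ vanishes on $\mathbf 1^\perp$. Since $A$ and $D$ are centered, this matrix is zero. ∎

### A.2 Proof of Proposition 1

*Part 1.* The function $F_\lambda$ is coercive, and CE is strictly convex on centered matrices. So $L_\lambda$ is unique.

For $L\in\mathcal M$, the softmax of each column of $RL+B$ is proportional to $N$ on the support and to $O(\lambda)$ elsewhere. Thus $F_\lambda(L_\lambda)\le R\mu+O(1)$. Both terms of $F_\lambda$ are nonnegative, so

$$\|L_\lambda\|_*\le R\mu+O(1),\qquad \mathrm{KL}\big(p_j\,\|\operatorname{softmax}((L_\lambda)_j)\big)=O(\lambda R).$$

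The predicted in-support probabilities therefore converge to $p_j$. The predicted off-support mass is at most this divergence. Hence in-support logit differences are bounded, and all margins are at least $R-\log R-O(1)$. So $L_\lambda/R$ is bounded and its limit points lie in $\mathcal M$.

The map $\lambda\mapsto L_\lambda/R$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, a definable function of one variable is piecewise monotone (van den Dries, 1998, Ch. 3). Each coordinate therefore converges.

*Part 2.* By Lemma 1, $G_H[j,j]=\langle A_j,L_j\rangle=\langle A_j,S_j\rangle$, which does not depend on $L$. Averaging over permutations of contexts with equal supports gives a certificate whose columns agree on such contexts. The corresponding columns of $L=G_WA$ and of $G_H=A^\top L$ then agree as well.

*Part 3.* We have $\langle L,L'\rangle=\operatorname{tr}(G_WAA^\top G_W')=\operatorname{tr}(G_WG_W')\ge0$. Substituting $G_H=A^\top G_WA$ gives the other equality.

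*Part 4.* Let $Z=(SS^\top)^{-1}$, a positive diagonal matrix. Direct multiplication shows that

$$\Lambda=Z-\frac{ZJZ}{\operatorname{tr}Z}=(\Pi SS^\top\Pi)^\dagger .$$

The matrix $\Lambda$ has negative off-diagonal entries and zero row sums. For large $\tau$, we can thus write $\Lambda=\tau(I-P)$ with $P$ symmetric, stochastic and entrywise positive. All nonconstant coefficients in the power series of $\sqrt{1-x}$ are negative, so $\Lambda^{1/2}$ has negative off-diagonal entries.

Hence $A=\Lambda^{1/2}S$ is dual-feasible, satisfies $AA^\top=\Pi$, and makes every entry active. Lemma 1 applies to $\Pi S=(\Lambda^\dagger)^{1/2}A$. Every solution is centered and satisfies $L\equiv S$, so it equals $\Pi S$. ∎

### A.3 Two bounds valid for every pattern

Fix any certificate $A$, and put $F^0_\lambda=(R+1)\mu+\langle A,B\rangle$.

Let $A'$ be centered, with $N'=N-\lambda A'\ge0$. Then $N'$ has column sums $\pi_j$, and $\mathrm{CE}(L)+\lambda\langle A',L\rangle$ is the cross-entropy for $N'$. This gives the exact identity

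$$F_\lambda(L)=\Psi_\lambda(A')+\operatorname{gap}_{A'}(L)+\frac1\lambda\sum_j\pi_j\,\mathrm{KL}\big(N'_j/\pi_j\,\|\operatorname{softmax}(L_j)\big), \tag{2}$$

where $\Psi_\lambda(A')=(\mathcal H(N')-\mathcal H(N))/\lambda$. Expanding $-x\log x$ at the in-support entries gives, uniformly over bounded $A'$,

$$\Psi_\lambda(A')=(R+1)\langle A',S\rangle+\sum_{\rm in}A'\log N+\sum_{\rm off}A'\log|A'|+O(\lambda). \tag{3}$$

In particular, $\Psi_\lambda(A)=F^0_\lambda+O(\lambda)$.

**Lemma 3.** $\displaystyle\liminf_{\lambda\to0}R\,\big(F_\lambda(L_\lambda)-F^0_\lambda\big)\ge\mathcal E(L^\infty)$.

*Proof.* Fix $D\in\mathcal D$ and take $A'=A+D/R$. Since $D$ vanishes on inactive entries, $N'\ge0$ for small $\lambda$. Also,

$$\langle D,S\rangle=\langle D,L^\infty\rangle=\tfrac12\langle\widehat D,K(L^\infty)\rangle=0 .$$

So the in-support entries of $D$ sum to zero, and so do its off-support entries. By (3),

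$$\Psi_\lambda(A')=F^0_\lambda+\langle B,D\rangle/R+O(R^{-2}).$$

The diagonal block of $\Omega-\widehat D/R$ on $\ker\Omega$ is zero. Its diagonal block on the orthogonal complement is positive definite for large $R$. Taking the Schur complement gives

$$\Omega-\widehat D/R\succeq-R^{-2}\,Q\widehat D\Omega^\dagger\widehat DQ-O(R^{-3})I .$$

Since $K(L_\lambda)/R\to K(L^\infty)=QK(L^\infty)Q$, it follows that

$$\operatorname{gap}_{A'}(L_\lambda)\ge-\frac{\kappa_{L^\infty}(D)}{2R}-o(1/R).$$

Drop the nonnegative last term of (2), pass to the limit, and take the supremum over $D$. ∎

**Lemma 4.** *Suppose all inactive margins of $L\in\mathcal M$ exceed one. Let $L^R=RL+O(1)$ satisfy $L^R\equiv RS+B$. Then*

$$F_\lambda(L^R)=F^0_\lambda+\operatorname{gap}_A(L^R)+o(1/R).$$

*Proof.* Use (2) with $A'=A$, and let $a=\langle A_j,S_j\rangle$. The softmax of $L^R_j$ is proportional to a vector $f$ that equals $N_j$ on the support and $N'_j=\lambda|A_j|$ on the other active entries. On inactive entries, $f=O(\lambda^{1+\delta})$ for some $\delta\in(0,1]$. Therefore

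$$\pi_j\mathrm{KL}=\sum_{z\in\mathcal S_j}N'[z,j]\log\frac{N'[z,j]}{N[z,j]}+\pi_j\log\frac{\mathbf 1^\top f}{\pi_j}=-\lambda a+\lambda a+O(\lambda^{1+\delta}).$$

The last term of (2) is thus $O(\lambda^\delta)=o(1/R)$. ∎

### A.4 Proof of Theorem 1

Let $L$ be interior, and write $K=K(L)$.

*Step 1: $\kappa_L$ is positive definite on $\mathcal D$.* Suppose $\kappa_L(D)=0$. Since $K$ has range $\ker\Omega$, we get $\Omega^\dagger\widehat DQ=0$. Together with $Q\widehat DQ=0$, this gives $\widehat DQ=0$. For small $|t|$, we then have $\Omega-t\widehat D\succeq0$, and $A+tD$ has the required signs. We saw in Lemma 3 that $\langle D,S\rangle=0$. So $A+tD$ is a certificate, and uniqueness forces $D=0$.

*Step 2: the linearized constraints are solvable.* Given any $V\times m$ matrix $M$, let $D$ maximize $\langle M,D\rangle-\frac12\kappa_L(D)$ over $\mathcal D$. Put $Y=\Omega^\dagger\widehat D$. Stationarity says that $M-[YK+KY^\top]_{12}$ is orthogonal to $\mathcal D$. By the definition of $\mathcal D$,

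$$\mathcal D^\perp=\{M':M'\equiv0\}+\{[\Delta]_{12}:\Delta=\Delta^\top=Q\Delta Q\}.$$

So for some such $\Delta$,

$$[\Delta+YK+KY^\top]_{12}\equiv M. \tag{4}$$

*Step 3: a competitor.* Let $(\Delta_1,Y_1)$ be the solution of (4) for $M=B$. The corresponding $D$ satisfies $\mathcal E(L)=\frac12\kappa_L(D)$. Let $(\Delta_2,Y_2)$ solve (4) for

$$M=-[Y_1\Delta_1+\Delta_1Y_1^\top+Y_1KY_1^\top]_{12}.$$

Define

$$K^R=\Big(I+\frac{Y_1}R+\frac{Y_2}{R^2}\Big)\Big(RK+\Delta_1+\frac{\Delta_2}R\Big)\Big(I+\frac{Y_1}R+\frac{Y_2}{R^2}\Big)^{\!\top}.$$

The middle factor is annihilated by $\Omega$ and is positive semidefinite for large $R$. Hence $K^R\succeq0$ and

$$\tfrac12\langle\Omega,K^R\rangle=\frac{\langle\Omega,Y_1KY_1^\top\rangle}{2R}+O(R^{-2})=\frac{\mathcal E(L)}R+O(R^{-2}).$$

Let $L^R$ consist of the terms of $[K^R]_{12}$ of orders $R$, $1$ and $1/R$. By construction, $L^R\equiv RS+B$. The discarded terms are $O(R^{-2})$ and the gap is Lipschitz. So (1) and Lemma 4 give

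$$\limsup_{\lambda\to0}R\,\big(F_\lambda(L_\lambda)-F^0_\lambda\big)\le\mathcal E(L). \tag{5}$$

*Step 4: all solutions.* For any $L'\in\mathcal M$ and $t\in(0,1]$, the solution $(1-t)L'+tL$ is interior. Since $\mathcal E$ is convex and $\mathcal E(L)<\infty$, letting $t\to0$ extends (5) to $L'$. Combining this with Lemma 3 proves both claims. ∎

### A.5 Proof of Theorem 4

In a solution, the column of an open context is constant and centered, hence zero. This identifies the new solution set. The certificate is $[A,0]$. It is unique by Lemma 2, so the new pattern is nondegenerate.

By Lemma 2, the new energy is the supremum of

$$\langle B,D\rangle+\langle B',D'\rangle-\tfrac12\langle G_W,DD^\top+D'D'^\top\rangle \tag{6}$$

over $D\in\mathcal D$ and centered $D'\in\mathbb R^{V\times(V-1)}$. Here $B'$ holds the centered log-probabilities of the new contexts, which we are free to choose.

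Let $G_*$ be the word Gram matrix of $L_*$. It is positive definite on $\mathbf 1^\perp$, so some $D_*$ attains the supremum over $D$ at $L_*$. For large $\tau$, choose a centered $D'_*$ of rank $V-1$ with

$$D_*D_*^\top+D_*'D_*'^\top=\tau\Pi,$$

and set $B'=G_*D'_*$. Then $(D_*,D'_*)$ maximizes (6) at $L_*$.

The value of (6) at $(D_*,D_*')$ is the same for every solution, because $\operatorname{tr}G_W=\mu$. So $L_*$ minimizes the energy. At any other minimizer, $D'_*$ must also be optimal in (6). This forces $G_WD'_*=B'=G_*D'_*$, and hence $G_W=G_*$. The minimizer is unique, and Theorem 1 applies. ∎

## B Proofs for the examples

### B.1 Proof of Theorem 2

There are $V-1$ distinct supports. If the columns of $M$ depend only on the support, let $M^\flat$ have one column per support, multiplied by the square root of its multiplicity. This operation preserves products $MM'^\top$.

In the coordinates $(l_i,c_i,r_i)$ of triple $i$, define

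$$u_i=\frac{(1,1,1)}{\sqrt3},\qquad v_i=\frac{(1,0,-1)}{\sqrt2},\qquad x_i=\frac{(-1,2,-1)}{\sqrt6}.$$

Put $X=[x_1,\dots,x_q]$ and $\bar u=q^{-1/2}\sum_i u_i$. Let $T$ consist of the $3q-1$ two-token columns of $(\Pi S)^\flat$.

**Step 1: the certificate.** We compute the polar decomposition $(I-XX^\top)T=E\Gamma$. Set

$$\alpha=\sqrt{8q/3},\qquad\beta=\sqrt{6(q-1)/q},\qquad\gamma=(q-2)\sqrt{2/q}.$$

Before centering, the two columns for triple $i$ have normalized difference $2\sqrt q\,v_i$ and normalized sum $2\alpha u_i+\frac\alpha{\sqrt2}x_i$. The star columns are $\sqrt2(e_{c_0}+e_{o_k})$. Hence $(I-XX^\top)T$ splits into four orthogonal blocks.

- The differences map to $2\sqrt q\,v_i$.
- A combination of the sums with zero-sum coefficients $\xi_i$ maps to $2\alpha\sum_i\xi_iu_i$.
- A combination of the star columns with zero-sum coefficients $\xi_k$ maps to $\sqrt2\sum_k\xi_ke_{o_k}$.
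- The two remaining unit combinations, with constant coefficients, map to $\alpha y$ and $-\beta y+\gamma y'$. Here $y,y'$ are the orthonormal vectors

$$y=\frac{\mathbf 1_{\rm triples}-3\cdot\mathbf 1_{\rm star}}{\sqrt{12q}},\qquad y'=\frac{q\,e_{c_0}-\mathbf 1_{\rm star}}{\sqrt{q(q-1)}}.$$

Define $\phi\in(0,\pi/2)$ by $\tan\phi=\beta/(\alpha+\gamma)$. The orthogonal polar factor of the last block has columns

$$b=y\cos\phi+y'\sin\phi,\qquad b'=-y\sin\phi+y'\cos\phi .$$

Its positive factor is

$$\Gamma_0=\begin{pmatrix}\alpha\cos\phi&-\alpha\sin\phi\\-\alpha\sin\phi&\beta\sin\phi+\gamma\cos\phi\end{pmatrix},\qquad\det\Gamma_0=\alpha\gamma .$$

Thus $\Gamma\succ0$ and $\|\Gamma\|_2=O(\sqrt q)$. With $f_i=u_i+(b-\bar u)/\sqrt q$, the columns of $E$ for the triples and for the star are, respectively,

$$\frac{f_i\pm v_i}{\sqrt2}\qquad\text{and}\qquad e_{o_k}-\frac{\mathbf 1_{\rm leaves}}{q-1}+\frac{b'}{\sqrt{q-1}} .$$

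We check that all their off-support entries are negative.

- On the triples, $b-\bar u$ equals $-(1-\frac12\cos\phi)/\sqrt{3q}$. It is also negative on the leaves. At $c_0$ it is negative exactly when $\tan\phi<\sqrt3/(2\sqrt{q-1})$. This reduces to $\alpha>\sqrt{2q}$, which holds. Since $1/\sqrt3<1/\sqrt2$, the triple columns have the required signs.
- The vector $b'$ is negative on the triples. It is a unit vector that is constant on the leaves, so its value there is less than $1/\sqrt{q-1}$. This handles the star columns.

Define $A$ by $A^\flat=[E,X]$, assigning $x_i$ to the support $\{c_i\}$. The columns of $A^\flat$ form an orthonormal basis of $\mathbf 1^\perp$. So $AA^\top=\Pi$, and $A$ is dual-feasible. In a two-token context, every entry is active. For the support $\{c_i\}$, exactly the tokens of triple $i$ are active.

**Step 2: the solution set.** The block decomposition gives

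$$X^\top T\Gamma^{-1}T^\top X=\frac\alpha4\Big(I+\frac\omega qJ\Big),\qquad 1+\omega=2\alpha(\Gamma_0^{-1})_{11}=2\Big(\cos\phi+\frac\beta\gamma\sin\phi\Big).$$

For $q\ge4$ we have $\tan\phi\le\beta/\gamma\le3/2$. Hence $1\le\omega\le\sqrt{13}-1<3$. Put $g=\frac\alpha4(1-\omega/q)\ge\alpha/16$. For $C\succeq0$, define

$$G(C)=T\Gamma^{-1}T^\top+gXCX^\top,\qquad L(C)=G(C)A .$$

Since $T^\top E=\Gamma$, we have $G(C)E=T$. So the two-token columns of $L(C)$ are those of $\Pi S$. Moreover,

$$X^\top G(C)X=\frac\alpha2M,\qquad M=\frac12\Big(I+\frac\omega qJ+\Big(1-\frac\omega q\Big)C\Big).$$

Expanding in the basis $[E,X]$, a column of $L(C)$ with support $\{c_i\}$ is

$$\frac{G(C)x_i}{\sqrt q}=\frac2{\sqrt3}f_i+\frac2{\sqrt6}\sum_{i'}M_{ii'}x_{i'} .$$

Its margins at $l_i$ and $r_i$ equal $M_{ii}$. They equal one exactly when $C_{ii}=1$.

Now let $C$ be a correlation matrix. For $i'\ne i$, we have $|M_{ii'}|\le\frac12$, strictly if $C\succ0$. The remaining margins are as follows.

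- At $c_{i'}$ the margin is $\frac43-\frac23M_{ii'}\ge1$.
- At $l_{i'}$ and $r_{i'}$ it is $\frac43+\frac13M_{ii'}>1$.
- On the star it exceeds one, because the star logits are negative and the logit at $c_i$ exceeds $\frac43-\frac2{3q}>1$.

By Lemma 1, $A$ is a certificate and $L(C)\in\mathcal M$. The columns of $[T,X]$ form a basis of $\mathbf 1^\perp$. So for $C\succ0$, the solution $L(C)$ has rank $V-1$ and is interior. By Lemma 2, the pattern is nondegenerate.

Conversely, let $GA\in\mathcal M$, with $G$ as in Lemma 1. The active constraints force $GE=T$. The Schur complement

$$G-GE(E^\top GE)^{-1}E^\top G=G-T\Gamma^{-1}T^\top$$

is positive semidefinite and annihilates $E$ and $\mathbf 1$. Thus $G=G(C)$ for a unique $C\succeq0$, and the singleton margins force $C_{ii}=1$. Finally, $G_H=A^\top GA$ shows that the singleton contexts have cosines $M_{ii'}$. This proves part 1.

**Step 3: the energy.** We use Lemma 2. Write $D=\bar D+D'$, where $\bar D$ averages the columns of $D$ over equal supports. Then $D'A^\top=0$ and $D'\bar D^\top=0$. So the supremum splits into one over $\bar D$ and one over $D'$, and the skew-symmetry constraint applies only to $\bar D$. The matrix $C$ enters $\kappa$ only through $g\langle C,X^\top DD^\top X\rangle$.

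Write $\bar D^\flat=A^\flat Y$. The constraint says that $Y$ is skew-symmetric. Now $x_i^\top\bar D\bar D^\top x_{i'}$ is the inner product of the rows of $Y$ indexed by $\{c_i\}$ and $\{c_{i'}\}$. By skew-symmetry, it equals the inner product of the corresponding columns of $Y$, and hence of $\bar D^\flat$. For $i\ne i'$ these columns have disjoint active sets, so it is zero.

Thus the contribution of $\bar D$ involves only the diagonal of $C$, and is constant. The same holds for the singleton columns of $D'$, each of which is supported on one triple. These constants are finite, as one sees by taking $C=I$.

It remains to treat the two-token columns of $D'$. Let $\bar B$ average the columns of $B$ over equal supports. Their contribution is

$$\sum_{j:\,|\mathcal S_j|=2}\ \sup_{f\perp\mathbf 1}\Big\{\langle B_j-\bar B_j,f\rangle-\tfrac12f^\top G(C)f\Big\}.$$

Here we dropped the requirement that columns with equal supports sum to zero. This does not change the supremum: subtracting their mean preserves the linear term and does not increase the quadratic one.

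Write $\Pi(B_j-\bar B_j)=T\zeta_j+X\xi_j$. Since $T^\top f$ and $X^\top f$ are independent coordinates on $\mathbf 1^\perp$, the $j$th supremum equals

$$\tfrac12\zeta_j^\top\Gamma\zeta_j+\frac1{2g}\xi_j^\top C^\dagger\xi_j$$

if $\xi_j$ is in the range of $C$, and $+\infty$ otherwise. To find $\xi_j$, use

$$\sigma_i=e_{c_i}-e_{l_i}-e_{r_i}+\frac{\mathbf 1_{\rm leaves}-e_{c_0}}{q-2}.$$

This vector is orthogonal to $\mathbf 1$ and to the columns of $T$, and $X^\top\sigma_i=\frac4{\sqrt6}e_i$. Also, $B_j-\bar B_j$ vanishes off $\mathcal S_j$. Therefore

$$\xi_j=\frac{\sqrt6}4(\eta_j-\bar\eta_j)\cdot\begin{cases}e_i&\text{if }\mathcal S_j\text{ lies in triple }i,\\-\mathbf 1/(q-2)&\text{if }\mathcal S_j\text{ lies in the star.}\end{cases}$$

Hence $\sum_j\xi_j\xi_j^\top=\frac38\Theta$. If $\Theta\succ0$, the energy is infinite for singular $C$, and otherwise

$$\mathcal E(L(C))=\text{const}+\frac3{16g}\operatorname{tr}(\Theta C^{-1}).$$

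This is strictly convex in $C$, so Theorem 1 gives part 2.

**Step 4: changing one token.** Suppose $\theta_1=\dots=\theta_q=\theta>0$. By Cauchy–Schwarz,

$$\operatorname{tr}(\Theta C^{-1})\operatorname{tr}C\ge(\operatorname{tr}\Theta^{1/2})^2,$$

with equality when $C\propto\Theta^{1/2}$. That matrix has constant diagonal. So the minimizer is

$$C=(1-\rho)I+\rho J,\qquad\frac{1+(q-1)\rho}{1-\rho}=\sqrt{1+\frac{q\,\theta_0}{(q-2)^2\,\theta}}. \tag{7}$$

Take large integers $h$ and $h'$. In the first training set, each singleton context occurs once. Each two-token context has counts $(h,h)$, except for one context per triple, which has counts $(h'+1,h')$. Then $\theta_0=0$ and $\theta>0$, so the limit is $L(I)$.

For the second set, change one token so that one star context has counts $(h+1,h-1)$. Now $\theta_0>0$ is independent of $h'$, while $\theta\to0$ as $h'\to\infty$. Choose $h$, and then $h'$, so that all two-token distributions are within $\varepsilon$ of uniform and (7) gives $\rho\ge\frac12$.

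Bounding a positive semidefinite matrix by its diagonal blocks gives

$$\|G(I)\|_2\le\|\Gamma\|_2+\|X^\top G(I)X\|_2=O(\sqrt q).$$

Since $\operatorname{tr}G(C)=\operatorname{tr}G(I)$, we obtain

$$\langle G(I),G(C)\rangle\le V\|G(I)\|_2^2=O(q^2).$$

On the other hand, $\|G(I)\|\ge g\sqrt q$ and $\|G(C)\|\ge gq/2$, with $g^2\ge q/96$. The cosine is therefore $O(q^{-1/2})$. Proposition 1(3) completes the proof. ∎

### B.2 Proof of Theorem 3

**Step 1: a certificate.** Let $A$ vanish on the open contexts. For the monolingual context $(s,y)$, let its column vanish on the other language, and at $(s,z)$ let it equal

$$a\Big(\mathbb 1[\langle y,z\rangle=k]-\tfrac1k\mathbb 1[\langle y,z\rangle=k-2]\Big),$$

with $a>0$ chosen below.

For $U\subseteq[n]$, let $\chi_{s,U}$ equal $\prod_{i\in U}z_i$ on language $s$ and zero on the other language. Its inner product with this column is

$$c\,|U|\prod_{i\in U}y_i,\qquad c=a\,2^{n-k+1}/k .$$

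Taking $U=\emptyset$ shows that $A$ is centered. Summing over the signs of $y$ shows that the vectors $A^\top\chi_{s,U}$ are mutually orthogonal. So the $\chi_{s,U}$ diagonalize $AA^\top$. For $|U|=u\le k$, the eigenvalue is proportional to $u^2\binom{n-u}{k-u}$, and for $u>k$ it is zero.

For $1\le u<k$, the ratio of consecutive eigenvalues is

$$\frac{(u+1)^2}{u^2}\cdot\frac{k-u}{n-u}\le\frac{4(k-1)}{n-1}<1 .$$

Choose $a$ so that the eigenvalue for $u=1$ is one. Then $A$ is dual-feasible. The fixed space of $AA^\top$ is the range of the $V\times2n$ matrix $\Phi$ with columns $\chi_{s,\{i\}}$, and $\Phi^\top\Phi=2^nI$.

**Step 2: the solutions.** The matrices $G$ allowed by Lemma 1 are

$$G=\frac1{2c}\Phi\Sigma\Phi^\top,\qquad\Sigma\succeq0,$$

where $\Sigma$ has $n\times n$ blocks $\Sigma_{ss'}$. The entry of $GA$ at word $(s',z)$ and context $(s,y)$ is $\frac12z^\top\Sigma_{s's}y$.

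Take

$$\Sigma^\rho=\begin{pmatrix}I&\rho I\\\rho I&I\end{pmatrix}.$$

Within a language, the margin equals the number of mismatched attributes. Across languages it is at least $(1-|\rho|)k/2>1$. By Lemma 1, $A$ is a certificate and $\Sigma^\rho$ gives a solution. All its inactive margins exceed one.

Now consider any solution, and start from a word in the support of $(s,y)$. By the active constraints, flipping attribute $i$ lowers the logit by one if $y_i\ne0$, and leaves it unchanged otherwise. Hence $\Sigma_{ss}y=y$. These vectors $y$ span $\mathbb R^n$, so $\Sigma_{11}=\Sigma_{22}=I$.

**Step 3: a lower bound on the energy.** Up to a constant, the column of $B$ for open context $i$ is $t\Phi v_i$, where $v_i=(e_i,\rho e_i)$. Let $D$ vanish on the monolingual contexts and have open columns $2^{1-n}ct\,\Phi\xi_i$, with $\xi_i\in\mathbb R^{2n}$. Then $DA^\top=0$, so Lemma 2 gives

$$\mathcal E(GA)\ge ct^2\sum_{i=1}^n\sup_{\xi_i}\big\{2\langle v_i,\xi_i\rangle-\xi_i^\top\Sigma\xi_i\big\}.$$

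At $\xi_i=(e_i,0)$, the expression in braces equals one. This point is a maximizer only if $\Sigma(e_i,0)=v_i$. Hence $\mathcal E(GA)>nct^2$ unless $\Sigma=\Sigma^\rho$.

**Step 4: a matching competitor.** Take $\Sigma=\Sigma^\rho$ and $\xi_i=(e_i,0)$. The open columns of $GD$ are then $t\Phi v_i$. On the monolingual columns, $B\equiv bS$ for a single constant $b$. Therefore

$$L^R=(R+b)GA+GD\equiv RS+B .$$

Apply (1) with

$$K'=(R+b)ZGZ^\top,\qquad Z^\top=\Big[\,I,\ A+\frac D{R+b}\,\Big].$$

This gives

$$\operatorname{gap}_A(L^R)\le\frac{\operatorname{tr}(D^\top GD)}{2(R+b)}=\frac{nct^2}{R+b}.$$

Lemmas 3 and 4 now give $\mathcal E(L^\infty)\le nct^2$. By Step 3, the limit corresponds to $\Sigma^\rho$. In its word Gram matrix, every word has squared norm $n/(2c)$, and translations have inner product $\rho n/(2c)$. Their cosine is $\rho$. ∎
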